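\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\du}{\mathrm{d}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{The Minimax Linear Swap Regret of \\ Online Portfolio Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider an investor who trades $d$ assets for $T$ rounds and is compared with every fixed linear rearrangement of her own portfolios.
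\citet{Stoltz2005} introduced this strengthening of Cover's benchmark and achieved a regret of about $d(d-1) \log T$.
The best lower bound we know of is $\frac{d-1}{2} \log T$, inherited from Cover's problem.
We close this gap, including the leading constant.
\begin{enumerate}
\item For every fixed $d \geq 2$, the minimax regret is $\frac{d^2-d-1}{2} \log T + O(\log \log T)$.
The comparator class has $d^2 - d$ parameters, so exactly one parameter is free.
\item The minimax regret is $\Theta(d^2 \log T)$, with universal constants, once $T$ exceeds a fixed power of $d$.
\item One strategy, which does not need $T$, has regret at most $\frac{s-1}{2} \log T + O(s \log (d \log T))$ against every rearrangement with $s$ transfers.
In particular, its regret against moving any fixed fraction of one asset to another is $O(\log d + \log \log T)$.
\end{enumerate}
The upper bounds hold in arbitrary markets.
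The lower bounds use only price relatives in $[1/2, 3/2]$.
\end{abstract}

\section{Introduction} \label{sec_intro}

In online portfolio selection (OPS), an investor is usually compared with the best constant rebalanced portfolio \citep{Cover1991}.
The resulting \emph{external regret} is well understood.
For $d$ assets and $T$ rounds, its minimax value is $\frac{d-1}{2} \log T + O_d(1)$ \citep{Cover1996,Ordentlich1998}.
Thus each parameter of the comparator costs $\frac12 \log T$.

An investor with small external regret may still discover that she would have been exponentially richer had she always put into one asset the money she put into another.
To exclude this, \citet{Stoltz2005} brought internal regret to OPS.
They also considered all linear rearrangements, in which each portfolio $x_t$ is replaced by $Q x_t$ for a fixed stochastic matrix $Q$.
We call the regret against this class the \emph{linear swap regret}.
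It dominates both the external and the internal regret.

The generalized universal portfolio of \citet{Stoltz2005} has linear swap regret at most $d(d-1) \log (T+1) + O(1)$.
It is routine to halve the leading constant by using the Dirichlet$(1/2)$ prior of \citet{Cover1996}.
On the other side, we have found no lower bound beyond the one for external regret.
A factor of $d$ separates the two.
Is it really harder to compete with rearrangements than with constant portfolios, and by how much?

Counting parameters does not answer this question, because the investor chooses the points at which $Q$ is evaluated.
If her portfolios settle near one point $x$, then $Q$ acts essentially through the $d-1$ parameters of $Qx$.
The market may try to move her elsewhere, but doing so tends to ruin the comparators that have done well so far.

In this paper, we prove the following; see Table~\ref{tab_summary}.
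\begin{enumerate}
\item For fixed $d$, the minimax linear swap regret is $\frac{d^2-d-1}{2} \log T + O_d(\log \log T)$.
For two assets, the leading term equals that of the external regret.
For three or more, it is strictly larger.
\item The order $d^2 \log T$ is already unavoidable for horizons polynomial in $d$.
\item The optimal strategy adapts to sparsity.
Against a matrix with $s$ nonzero off-diagonal entries, its regret is at most $\frac{s-1}{2} \log T + O(s \log(d \log T))$.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Bounds on the coefficient of $\log T$ in the minimax linear swap regret.}
\label{tab_summary}
\begin{tabular}{lcc}
\hline
& Lower bound & Upper bound \\
\hline
External regret \citep{Ordentlich1998} & $(d-1)/2$ & \\
Generalized universal portfolio \citep{Stoltz2005} & & $d^2-d$ \\
The same, with the prior of \citep{Cover1996} & & $(d^2-d)/2$ \\
\textbf{Theorem~\ref{thm_main}} & $(d^2-d-1)/2$ & $(d^2-d-1)/2$ \\
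\hline
\end{tabular}
\end{table}

Both bounds rest on the fact that the slope and the curvature of the logarithmic loss control each other.
For the upper bound, the identity matrix has zero regret, and this forces the cumulative loss to be almost flat in the direction from the best comparator to the identity.
A suitable mixture pays almost nothing for that direction.
For the lower bound, which is the harder part, the market steers the investor through a sequence of locations.
At each location, it extracts $\frac12 \log T$ per dimension of a chosen subspace, while keeping the cumulative loss almost flat in the directions needed later.

\paragraph{Notation}
We set $[m] \coloneqq \{1, \ldots, m\}$ and write $\one$ for the all-ones vector.
Entries of vectors and matrices are written $x(i)$ and $Q(i,j)$.
The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and the operator norm of a linear map, and $\norm{\cdot}_F$ for the Frobenius norm.
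Logarithms are natural.
Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ below are universal; those in $O_d(\cdot)$ may depend on $d$.
Throughout, $d \geq 2$, $T \geq 3$, $n \coloneqq d-1$, and $N \coloneqq d(d-1)$.

\section{Related Work}

The results closest to ours were described in Section~\ref{sec_intro}.

\subsection{Swap Regret}

For linear losses on the simplex, swap regret was studied by \citet{Blum2007}, and lower bounds were proved by \citet{Ito2020}, \citet{Dagan2024}, and \citet{Peng2024}.
These lower bounds do not carry over to OPS, where the curvature of the loss makes the regret logarithmic.
\citet{Gordon2008} gave a general reduction in which the learner plays a fixed point of a learned transformation.
\citet{Daskalakis2025} studied the efficient minimization of linear swap regret on general convex sets.
\citet{Lu2025} obtained sparsity-adaptive swap regret bounds for linear losses.
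Regret against arbitrary nonlinear maps \citep{Fishelson2025} is a different notion, for which the known rates are polynomial in $T$.

\subsection{Self-Concordance and Relative Smoothness}

The loss in OPS is a self-concordant barrier \citep{Nesterov1994} and is smooth relative to the logarithmic barrier \citep{Bauschke2017}.
\citet{Tsai2023} combined these two properties to analyze online mirror descent without a Lipschitz assumption.
Our Lemma~\ref{lem_det} uses the same pair of properties to bound a determinant.
Comparing the wealth of a mixture with a Hessian determinant at a barrier-regularized leader is related to the approach of \citet{Jezequel2022}.

\subsection{Priors Concentrated Near the Boundary}

Priors that spread their mass almost evenly over scales go back to \citet{Robbins1970}.
They yield $\log \log T$ overheads in prediction with expert advice \citep{Koolen2015} and in one-dimensional betting \citep{Orabona2024}.
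The case $s=1$ of our upper bound is close to these results.
\citet{Xie2000} used Dirichlet priors with parameter below $1/2$ to handle the boundary of the simplex.

\subsection{Comparison with Lower Bounds in Universal Coding}

\citet{Rissanen1984} showed that a parameter that can be estimated at rate $T^{-1/2}$ costs $\frac12 \log T$.
We use his counting argument within each stage of our construction.
The additional difficulty here is that the inputs are chosen by the learner, who benefits from keeping the parameters unidentifiable.
A related phenomenon is known in adaptive control, where the estimates of a self-tuning regulator can converge to a multiple of the true parameter \citep{Becker1985}.

\section{Problem Formulations and Preliminaries}

\subsection{Linear Swap Regret}

Let $\Delta$ be the probability simplex in $\mathbb{R}^d$.
OPS is a game between Learner and Reality.
In round $t$, Learner chooses $x_t \in \Delta$.
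After seeing $x_t$, Reality chooses a nonzero vector $a_t \in [0,\infty)^d$ of price relatives, and Learner's wealth is multiplied by $\ip{a_t}{x_t}$.

Let $\cQ$ be the set of $d \times d$ matrices whose columns belong to $\Delta$.
These matrices represent exactly the affine maps from $\Delta$ to itself, and $\cQ$ has dimension $N$.
Define the \emph{gain} of $Q$ and the \emph{linear swap regret} by
\[
L_t(Q) \coloneqq \sum_{\tau=1}^t \log \frac{\ip{a_\tau}{Q x_\tau}}{\ip{a_\tau}{x_\tau}} , \qquad R_T \coloneqq \max_{Q \in \cQ} L_T(Q) .
\]
If Learner's wealth reaches zero, we set $R_T \coloneqq \infty$.
Since $L_T(I) = 0$, we always have $R_T \geq 0$.
The minimax regret is
\[
R_T^\star \coloneqq \inf_{x_1} \sup_{a_1} \cdots \inf_{x_T} \sup_{a_T} R_T .
\]
Equivalently, it is the infimum over deterministic strategies of the worst-case regret.

\paragraph{Interpretation}
The entry $Q(i,j)$ is the fraction of the money intended for asset $j$ that is redirected to asset $i$.
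The matrix $Q = x \one^\top$ gives the constant rebalanced portfolio $x$.
A matrix whose only nonzero off-diagonal entry equals $1$ gives a comparator for internal regret.
We call each nonzero off-diagonal entry a \emph{transfer}.

\subsection{Fixed-Point Mixtures}

Algorithm~\ref{alg_mixture} is the generalized universal portfolio of \citet{Stoltz2005}, written for a general prior.
We assume that the prior gives positive mass to matrices with positive entries.
Then $\bar{Q}_t$ has positive entries, so its fixed point in $\Delta$ is unique and has positive entries.

\begin{algorithm}[ht]
\caption{Fixed-point mixture for OPS.} \label{alg_mixture}
\begin{algorithmic}[1]
\REQUIRE A probability measure $\pi$ on $\cQ$.
\FOR{$t = 1, 2, \ldots$}
\STATE $\bar{Q}_t \leftarrow \int Q \, \eu^{L_{t-1}(Q)} \, \pi(\du Q) \big/ \int \eu^{L_{t-1}(Q)} \, \pi(\du Q)$.
\STATE Play the $x_t \in \Delta$ satisfying $\bar{Q}_t x_t = x_t$.
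\ENDFOR
\end{algorithmic}
\end{algorithm}

In round $t$, the integral $\int \eu^{L_{t-1}} \, \du \pi$ is multiplied by $\ip{a_t}{\bar{Q}_t x_t} / \ip{a_t}{x_t} = 1$.
Hence, for every market,
\begin{equation} \label{eq_mixture}
\int \eu^{L_T(Q)} \, \pi(\du Q) = 1 .
\end{equation}

\subsection{Standard Inequalities}

We use $\log(1+y) \geq y - y^2$ for $|y| \leq 1/2$.
We also use
\begin{equation} \label{eq_scalar}
(y-1)^2 \leq 2 \max\{1,y\} \, (y - 1 - \log y) , \quad \forall y > 0 ,
\end{equation}
which follows from $y - 1 - \log y = \int_1^y (u-1) u^{-1} \, \du u$.

Two martingale inequalities are needed.
By the Azuma--Hoeffding inequality, if each of $m$ martingale differences lies in a predictable interval of length $l$, then their average exceeds $\theta$ in absolute value with probability at most $2 \exp(-2m\theta^2/l^2)$.
By Ville's inequality, a nonnegative martingale starting at $1$ ever reaches $\theta$ with probability at most $1/\theta$.

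\section{Main Results}

We first state the minimax rate, and then prove the upper and lower bounds in turn.
The two proofs are independent, and auxiliary symbols are local to each of them.

\subsection{The Minimax Regret}

\begin{theorem} \label{thm_main}
For every $d \geq 2$,
\[
R_T^\star = \frac{d^2-d-1}{2} \log T + O_d(\log \log T) .
\]
Moreover, there is a universal constant $C$ such that $R_T^\star = \Theta(d^2 \log T)$ for all $d \geq 2$ and $T \geq d^C$.
\end{theorem}

The theorem follows by combining Theorem~\ref{thm_upper}, in which $s \leq N$, with the two bounds of Theorem~\ref{thm_lower}.

\subsection{Upper Bound}

Let $\cA$ be a nonempty set of off-diagonal positions.
Let $\cQ_\cA$ consist of the matrices in $\cQ$ whose transfers all lie in $\cA$.
A column is \emph{active} if it meets $\cA$.
The set $\cF$ of \emph{free positions} consists of $\cA$ and the diagonal positions of the active columns.
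Thus $\cQ_\cA$ has dimension $|\cA|$, and $|\cF| \leq 2|\cA|$.

For an integer $\kappa \geq 1$, let $\pi_{\cA,\kappa}$ be the distribution on $\cQ_\cA$ under which the active columns are independent, each having the Dirichlet$(1/\kappa, \ldots, 1/\kappa)$ distribution on its free positions.
Our prior is
\begin{equation} \label{eq_prior}
\pi \coloneqq \frac{1}{Z} \sum_{\cA \neq \emptyset} \sum_{\kappa \geq 1} \frac{N^{-|\cA|}}{\kappa(\kappa+1)} \, \pi_{\cA,\kappa} , \qquad Z \coloneqq \left( 1 + \frac1N \right)^N - 1 < 2 .
\end{equation}

\begin{theorem} \label{thm_upper}
Run Algorithm~\ref{alg_mixture} with the prior \eqref{eq_prior}.
For every market, every $T \geq 3$, and every $Q \in \cQ$ with $s \geq 1$ transfers,
\[
L_T(Q) \leq \frac{s-1}{2} \log T + O \big( s \log (d \log T) \big) .
\]
\end{theorem}

\begin{corollary}
Against all rules that move a fixed fraction of one asset to another, this strategy has regret $O(\log d + \log \log T)$.
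\end{corollary}

We now prove the theorem.
Fix $\cA$ with $|\cA| = s$, and let $R \coloneqq \max_{Q \in \cQ_\cA} L_T(Q) \in [0,\infty)$.
Let $P$ be the maximizer over $\cQ_\cA$ of
\[
L_T(Q) + \sum_{(i,j) \in \cF} \log Q(i,j) .
\]
We use multiplicative coordinates around $P$.
Let $\cT$ be the $s$-dimensional space of matrices $U$ supported on $\cF$ such that $\sum_i P(i,j) U(i,j) = 0$ for all $j$.
Equip it with the Frobenius inner product.
Define
\[
Q_U(i,j) \coloneqq P(i,j) \big( 1 + U(i,j) \big) , \qquad \omega_t(i,j) \coloneqq \frac{a_t(i) P(i,j) x_t(j)}{\ip{a_t}{P x_t}} .
\]
The entries of $\omega_t$ are nonnegative and sum to one, and
\begin{equation} \label{eq_coordinates}
\frac{\ip{a_t}{Q_U x_t}}{\ip{a_t}{P x_t}} = 1 + \ip{\omega_t}{U} .
\end{equation}
In these coordinates, the negative Hessian of the regularized gain at $P$ is the quadratic form
\[
H[U] \coloneqq \norm{U}_F^2 + \sum_{t=1}^T \ip{\omega_t}{U}^2 , \quad U \in \cT .
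\]

\begin{lemma} \label{lem_optimality}
The following hold.
\begin{enumerate}
\item $P(i,j) \geq 1/(T+2s)$ for all $(i,j) \in \cF$.
\item $\sum_{t=1}^T \ip{a_t}{Q x_t} / \ip{a_t}{P x_t} \leq T + 2s$ for all $Q \in \cQ_\cA$.
\item $\sum_{t=1}^T \ip{\omega_t}{U} = - \sum_{i,j} U(i,j)$ for all $U \in \cT$.
\end{enumerate}
\end{lemma}

\begin{proof}
The free entries of $P$ are positive.
Hence each active column has a Lagrange multiplier $\lambda_j$ with
\begin{equation} \label{eq_kkt}
1 + \sum_{t=1}^T \omega_t(i,j) = \lambda_j P(i,j) , \quad \forall (i,j) \in \cF .
\end{equation}
For an inactive column, put $\lambda_j \coloneqq \sum_t \omega_t(j,j)$.
All $\lambda_j$ are nonnegative, and summation gives $\sum_j \lambda_j = T + |\cF| \leq T + 2s$.
The first claim follows from \eqref{eq_kkt}.
The sum in the second claim equals
\[
\sum_{(i,j) : P(i,j) > 0} \frac{Q(i,j)}{P(i,j)} \sum_{t=1}^T \omega_t(i,j) \leq \sum_{i,j} \lambda_j Q(i,j) = \sum_j \lambda_j .
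\]
For the third claim, multiply \eqref{eq_kkt} by $U(i,j)$ and sum.
\end{proof}

The next lemma is the reason that one parameter is free.

\begin{lemma} \label{lem_det}
It holds that $\det H \leq (1 + 8s + 4R)(1+T)^{s-1}$.
\end{lemma}

\begin{proof}
We have $\ip{\omega_t}{U}^2 \leq \norm{U}_F^2$, which is the smoothness of the loss relative to the logarithmic barrier.
So every eigenvalue of $H$ is at most $1+T$.
It suffices to find one eigenvalue that is at most $1 + 8s + 4R$.

Define $U_0 \in \cT$ by $U_0(i,j) \coloneqq I(i,j)/P(i,j) - 1$ on $\cF$, so that $Q_{U_0} = I$.
Let $\varphi_t \coloneqq \ip{a_t}{x_t} / \ip{a_t}{P x_t}$ and $q \coloneqq \min_j P(j,j)$.
Then $\ip{\omega_t}{U_0} = \varphi_t - 1$ and $\varphi_t \leq 1/q$.
By \eqref{eq_scalar} and the second claim of Lemma~\ref{lem_optimality} with $Q = I$,
\[
\sum_{t=1}^T \ip{\omega_t}{U_0}^2 \leq \frac{2}{q} \sum_{t=1}^T (\varphi_t - 1 - \log \varphi_t) \leq \frac{2}{q} \big( 2s + L_T(P) \big) \leq \frac{2(2s+R)}{q} .
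\]
The matrix $U_0$ has a diagonal entry $1/q - 1$ and an off-diagonal entry $-1$.
Therefore $\norm{U_0}_F^2 \geq (1/q-1)^2 + 1 \geq 1/(2q)$, and $H[U_0] \leq (1 + 8s + 4R) \norm{U_0}_F^2$.
\end{proof}

Integrating over the ellipsoid $\{ H[U] \leq 1/4 \}$ gives the following estimate, proved in Appendix~\ref{app_volume}.

\begin{lemma} \label{lem_volume}
If $\kappa \geq \log(T+2s)$, then
\[
\int \eu^{L_T} \, \du \pi_{\cA,\kappa} \geq \eu^{R - 8s} \, \kappa^{-s} s^{-s/2} (\det H)^{-1/2} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
Take $\kappa = \lceil \log(T+2s) \rceil$, and keep only the component $(\cA, \kappa)$ of the prior in \eqref{eq_mixture}.
Since $s \leq d^2$, Lemmas~\ref{lem_det} and~\ref{lem_volume} give
\[
R \leq \frac{s-1}{2} \log T + \frac12 \log(1+R) + O \big( s \log(d \log T) \big) .
\]
Using $\log(1+R) \leq R$, we first obtain $R = O(s \log(dT))$.
Thus $\log(1+R) = O(\log(d \log T))$, and we substitute this into the display.
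\end{proof}

\subsection{Lower Bound}

\begin{theorem} \label{thm_lower}
Let $\Lambda \coloneqq 2^{12} d^2 \log T$.
Then
\[
R_T^\star \geq (d^2-d-1) \left( \frac{\log T}{2} - 6 d \log \Lambda \right)
\quad \text{and} \quad
R_T^\star \geq \frac{d^2}{4} \left( \frac{\log T}{2} - 8 \log \Lambda \right) .
\]
Both bounds remain valid if Reality is restricted to $a_t \in [1/2, 3/2]^d$.
\end{theorem}

Fix a deterministic strategy whose regret is at most $R$ on all such markets.
We may assume $R \leq d^2 \log T$, as otherwise $R$ exceeds both bounds.

\paragraph{Local coordinates}
Let $E \coloneqq \one^\perp$, a space of dimension $n$, and let $\xi_t \coloneqq x_t - \one/d \in E$.
Note that $\norm{\xi_t} \leq 1$.
Reality will choose a \emph{bet} $g_t \in E$ with $\norm{g_t} \leq 1/4$ and announce
\[
a_t = \one + g_t - \ip{g_t}{x_t} \one \in [1/2, 3/2]^d .
\]
Then $\ip{a_t}{x} = 1 + \ip{g_t}{x - x_t}$ for all $x \in \Delta$.

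For an affine map $M : E \to E$, let $\norm{M}$ be $\norm{M(0)}$ plus the operator norm of its linear part.
In particular, $\norm{M(\xi_t)} \leq \norm{M}$.
Let $M_\circ(\xi) \coloneqq -\xi$.
If $\norm{M - M_\circ} \leq 1/d$, then
\[
x \mapsto x + M(x - \one/d) = \one/d + (M - M_\circ)(x - \one/d)
\]
maps $\Delta$ to itself and so is an element of $\cQ$.
We write $L_t(M)$ for its gain.
Reality can complete any history with zero bets.
Hence, on every history,
\begin{equation} \label{eq_budget}
L_t(M) = \sum_{\tau=1}^t \log \big( 1 + \ip{g_\tau}{M(\xi_\tau)} \big) \leq R
\quad \text{if } t \leq T \text{ and } \norm{M - M_\circ} \leq \frac1d .
\end{equation}

The proof has three ingredients.
The first describes one stage of Reality's strategy.
Reality collects about $\frac12 \log T$ for each dimension of a subspace $V$, and creates little curvature outside $\dim V$ directions of the comparator space.
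Set $\delta \coloneqq \Lambda / \sqrt{T}$.

\begin{lemma} \label{lem_stage}
Suppose that $t_0 \leq T/2$ rounds have been played.
Let $V \subseteq E$ be a subspace of dimension $r \geq 1$, let $z \in E$ with $\norm{z} \leq 1/4$, and let $8\delta \leq \rho \leq 1/4$.
Put $\cP \coloneqq \{ p \in z + V : \norm{p - z} \leq \rho \}$.
Suppose that each $p \in \cP$ is assigned a map $M_p(\xi) = B_p(p - \xi)$, with $B_p$ linear, such that
\[
\norm{M_p - M_\circ} \leq \frac{1}{20d} \quad \text{and} \quad L_{t_0}(M_p) \geq -1 .
\]
Then there exist $p \in \cP$ and a sequence of bets, ending at a time $t_1 \leq t_0 + dT/\Lambda$, with the following properties.
\begin{enumerate}
\item $L_{t_1}(M_p) \geq L_{t_0}(M_p) + r \log (\rho / (8\delta))$.
\item Every affine map $U : E \to E$ with $U(p) \perp V$ satisfies
\[
\sum_{t = t_0+1}^{t_1} \ip{g_t}{U(\xi_t)}^2 \leq \frac{\Lambda^2}{2d} \norm{U}^2 .
\]
\end{enumerate}
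\end{lemma}

The proof is in Appendix~\ref{app_stage}.
The second ingredient lets Reality change comparators between stages.
Along directions of small curvature, Learner's own guarantee \eqref{eq_budget} forces the slope to be small.

\begin{lemma} \label{lem_transfer}
Let $t \leq T$, and let $\cS$ be a linear space of affine maps such that $\sum_{\tau \leq t} \ip{g_\tau}{U(\xi_\tau)}^2 \leq \Lambda^2 \norm{U}^2$ for all $U \in \cS$.
Let $M, M' \in \cS$ be within distance $1/(4d)$ of $M_\circ$, and suppose that $L_t(M) \geq -1$.
Then
\[
L_t(M') \geq L_t(M) - 3 \Lambda^2 \norm{M' - M} .
\]
\end{lemma}

\begin{proof}
Assume $M' \neq M$.
Write $M' = M + \theta U$, where $\norm{U} = 1/(2d)$ and $\theta = 2d \norm{M' - M} \leq 1$.
The bound \eqref{eq_budget} applies to $M \pm U$.
Let
\[
y_\tau \coloneqq \frac{\ip{g_\tau}{U(\xi_\tau)}}{1 + \ip{g_\tau}{M(\xi_\tau)}} .
\]
The denominator is at least $1/2$, so $|y_\tau| \leq 1/8$ and $\sum_\tau y_\tau^2 \leq \Lambda^2/d^2$.
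Therefore
\[
L_t(M+U) + L_t(M-U) - 2 L_t(M) = \sum_{\tau \leq t} \log(1 - y_\tau^2) \geq - \frac{2\Lambda^2}{d^2} .
\]
Since $L_t(M-U) - L_t(M) \leq R + 1 \leq \Lambda^2/d^2$, we get $L_t(M+U) - L_t(M) \geq -3\Lambda^2/d^2$.
Concavity now gives $L_t(M') - L_t(M) \geq -3\theta\Lambda^2/d^2 \geq -3\Lambda^2 \norm{M'-M}$.
\end{proof}

The third ingredient specifies where the stages take place.

\begin{definition} \label{def_design}
A \emph{design} of depth $b \geq 1$ is a list of $m \leq 2d-1$ triples $(V_k, w_k, \ell_k)$, possibly empty.
Here $V_k \subseteq E$ is a nonzero subspace with orthogonal projection $\Pi_k$, the vector $w_k \in E$ is a unit vector orthogonal to $V_k$, and $1 \leq \ell_1 \leq \cdots \leq \ell_m \leq b$ are integers.
We require the following.
\begin{enumerate}
\item If $\ell_j = \ell_k$, then $V_j = V_k$.
\item There are linear maps $D(y) : E \to E$, depending linearly on $y \in V_1 \times \cdots \times V_m$, such that $\Pi_k D(y) w_k = y_k$ for all $k$ and $\norm{D(y)} \leq 3d \max_k \norm{y_k}$.
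\end{enumerate}
The \emph{size} of the design is $n + \sum_{k=1}^m \dim V_k$.
\end{definition}

Given a design, set
\[
\varepsilon \coloneqq \Lambda^{-3} , \qquad \rho \coloneqq \varepsilon^{b+1} , \qquad z_k \coloneqq \varepsilon^{\ell_k} w_k \quad (k \in [m]) .
\]
Add a last stage with $V_{m+1} \coloneqq E$ and $z_{m+1} \coloneqq 0$.
For $k \in [m+1]$, let
\[
\cP_k \coloneqq \{ p \in z_k + V_k : \norm{p - z_k} \leq \rho \} .
\]
The following two lemmas are proved in Appendix~\ref{app_design}.

\begin{lemma} \label{lem_design}
There is a design of size $d^2-d-1$ and depth $2d-3$.
There is also a design of size at least $d^2/4$ and depth $1$.
\end{lemma}

\begin{lemma} \label{lem_interpolation}
Let $k \in [m+1]$, let $p_j \in \cP_j$ for $j < k$, and let $p \in \cP_k$.
There is a map $M_p(\xi) = B_p(p - \xi)$, with $B_p$ linear, such that $\norm{M_p - M_\circ} \leq 20 d \varepsilon$ and $M_p(p_j) \perp V_j$ for all $j < k$.
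\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
By Lemma~\ref{lem_design} and $R \geq 0$, it suffices to show that a design of size $K$ and depth $b$ implies
\begin{equation} \label{eq_design_bound}
R \geq K \left( \frac{\log T}{2} - (3b+5) \log \Lambda \right) .
\end{equation}
We may assume that the right-hand side is positive.
Then
\begin{equation} \label{eq_gamma}
\gamma \coloneqq \log \frac{\rho}{8\delta} = \frac{\log T}{2} - (3b+4) \log \Lambda - \log 8 \geq \frac{\log T}{2} - (3b+5) \log \Lambda + 1 ,
\end{equation}
and in particular $\rho \geq 8\delta$.

We construct the stages $k = 1, \ldots, m+1$ inductively.
Stage $k$ ends at a time $t_k \leq k d T/\Lambda$ and produces a point $p_k \in \cP_k$.
It also produces a map $M_k$, with $\norm{M_k - M_\circ} \leq 20d\varepsilon$, in the linear space
\[
\cS_k \coloneqq \{ U : U(p_j) \perp V_j \text{ for all } j \leq k \} .
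\]
We maintain the two inequalities
\begin{align}
L_{t_k}(M_k) & \geq \gamma \sum_{j \leq k} \dim V_j - \frac{k}{2d} , \label{eq_inv_gain} \\
\sum_{t \leq t_k} \ip{g_t}{U(\xi_t)}^2 & \leq \frac{k}{2d} \Lambda^2 \norm{U}^2 , \quad \forall U \in \cS_k . \label{eq_inv_curvature}
\end{align}
Note that $k \leq 2d$, $2d^2T/\Lambda \leq T/2$, and $20d\varepsilon \leq 1/(20d)$.

Suppose that $k-1$ stages are complete, with $t_0 = 0$.
For $p \in \cP_k$, take $M_p \in \cS_{k-1}$ from Lemma~\ref{lem_interpolation}.
We claim that
\begin{equation} \label{eq_start}
L_{t_{k-1}}(M_p) \geq \gamma \sum_{j < k} \dim V_j - \frac{k}{2d} \geq -1 , \quad \forall p \in \cP_k .
\end{equation}
For $k=1$, the left-hand side is zero.
For $k > 1$, the inequalities \eqref{eq_inv_gain} and \eqref{eq_inv_curvature} for stage $k-1$ allow us to apply Lemma~\ref{lem_transfer} to $M_{k-1}$ and $M_p$.
The gain drops by at most $3\Lambda^2 \cdot 40 d \varepsilon = 120 d / \Lambda \leq 1/(2d)$, which proves \eqref{eq_start}.

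Now apply Lemma~\ref{lem_stage} to $\cP_k$.
Call the resulting point $p_k$, and put $M_k \coloneqq M_{p_k}$.
Since $M_k \in \cS_{k-1}$ and $M_k(p_k) = 0$, we have $M_k \in \cS_k$.
The two conclusions of Lemma~\ref{lem_stage} give \eqref{eq_inv_gain} and \eqref{eq_inv_curvature} for stage $k$.

After the last stage, \eqref{eq_budget} and \eqref{eq_inv_gain} yield $R \geq K\gamma - 1$.
Together with \eqref{eq_gamma}, this proves \eqref{eq_design_bound}.
\end{proof}

\section{Concluding Remarks}

Our results can be summarized as follows.
\begin{enumerate}
\item Competing with all linear rearrangements costs about $d$ times as much as competing with constant portfolios.
The bound of \citet{Stoltz2005} therefore has the right order.
\item The rule of $\frac12 \log T$ per parameter overcounts by exactly one parameter, the scale of $Q - I$.
\item The same saving is available at every sparsity level simultaneously.
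\end{enumerate}

The strategy in Theorem~\ref{thm_upper} is not efficient in high dimension.
For a known horizon, one value of $\kappa$ suffices, and $\bar{Q}_t$ can be computed by expanding the polynomial $\eu^{L_{t-1}}$.
This takes time polynomial in $T$ for fixed $d$, but exponential in $d^2$.

We have not determined the second-order term, or the minimax regret for horizons below $d^C$.
Our lower bound is for the standard protocol, in which Reality sees the current portfolio.
It does not cover a randomized investor whose current portfolio is hidden from the market, and the optimal constant there may be different.

\appendix

\section{Proof of Lemma \ref{lem_volume}} \label{app_volume}

Let $\mathcal{E} \coloneqq \{ U \in \cT : H[U] \leq 1/4 \}$.
For $U \in \mathcal{E}$, all the numbers $|U(i,j)|$ and $|\ip{\omega_t}{U}|$ are at most $1/2$.
In particular, $Q_U \in \cQ_\cA$.
We bound the integrand, the prior density, and the volume of $\mathcal{E}$.

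\paragraph{The integrand}
The second claim of Lemma~\ref{lem_optimality} and $\log y \leq y-1$ give $L_T(P) \geq R - 2s$.
By \eqref{eq_coordinates} and the third claim, every $U \in \mathcal{E}$ satisfies
\[
L_T(Q_U) - L_T(P) \geq \sum_{t=1}^T \left( \ip{\omega_t}{U} - \ip{\omega_t}{U}^2 \right) \geq - \sum_{(i,j) \in \cF} U(i,j) - \frac14 \geq -s - \frac14 .
\]
Hence $L_T(Q_U) \geq R - 3s - 1/4$.

\paragraph{The density}
Let $\alpha \coloneqq 1/\kappa$.
Consider an active column with $r$ free positions, and let $p, u \in \mathbb{R}^r$ be the corresponding entries of $P$ and $U$.
Then $u \in p^\perp$.
The map from $p^\perp$ to $\mathbb{R}^{r-1}$ given by $u \mapsto (p(i)(1+u(i)))_{i<r}$ has Jacobian $\prod_{i=1}^r p(i) / \norm{p}$.
So the density of $u$ with respect to the volume on $p^\perp$ is
\[
\frac{\Gamma(r\alpha)}{\Gamma(\alpha)^r \, \norm{p}} \prod_{i=1}^r p(i)^\alpha \big( 1 + u(i) \big)^{\alpha-1} .
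\]
We have $\Gamma(\alpha) \leq 1/\alpha$ and $\Gamma(r\alpha) \geq 1/(2r\alpha) \geq 2^{-r}/\alpha$.
Moreover, $\norm{p} \leq 1$ and $(1+u(i))^{\alpha-1} \geq 2/3$ on $\mathcal{E}$.
The first claim of Lemma~\ref{lem_optimality} gives $p(i)^\alpha \geq 1/\eu$.
The density is thus at least $\alpha^{r-1} (3\eu)^{-r}$.
Taking the product over the active columns, the density of $U$ on $\mathcal{E}$ is at least $\kappa^{-s} (3\eu)^{-2s}$.

\paragraph{The volume}
A ball of radius $1/2$ in $\mathbb{R}^s$ contains a cube of side $s^{-1/2}$.
Hence $\mathcal{E}$ has volume at least $s^{-s/2} (\det H)^{-1/2}$.

Multiplying the three bounds and using $3 + 1/4 + 2\log(3\eu) < 8$ proves the lemma.

\section{Proof of Lemma \ref{lem_stage}} \label{app_stage}

\subsection{Reality's Procedure}

Let $\rho_i \coloneqq 2^{-i} \rho$, and let $J$ be the largest integer with $\rho_J \geq \delta$.
Then $\rho_J < 2\delta$ and $3 \leq J \leq \log T$.
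The assumption $8\delta \leq 1/4$ also gives $d \log T \leq \Lambda \leq T$.
Fix an orthonormal basis $v_1, \ldots, v_r$ of $V$, and set
\[
m_i \coloneqq \lceil \Lambda / \rho_i^2 \rceil , \qquad S \coloneqq r \sum_{i=0}^{J-1} m_i \leq \frac{2 r \Lambda}{3 \rho_J^2} \leq \frac{nT}{\Lambda} .
\]

The procedure takes a sign sequence $\sigma \in \{-1,1\}^S$ as input and runs in epochs $i = 0, \ldots, J-1$.
Epoch $i$ has a center $c_i \in \cP$, with $c_0 \coloneqq z$.
After seeing $\xi_t$ in epoch $i$, Reality acts as follows.
\begin{itemize}
\item If $\norm{\xi_t - c_i} > 4\rho_i$, the round is a \emph{correction}, and $g_t \coloneqq (c_i - \xi_t)/8$.
\item Otherwise, the round is a \emph{test}, and $g_t \coloneqq \sigma_u v / 4$.
Here $\sigma_u$ is the next unused sign, and $v$ is the next basis vector in cyclic order.
\end{itemize}
In both cases, $\norm{g_t} \leq 1/4$.
The epoch ends when each basis vector has been tested $m_i$ times.
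Let $\hat{c}$ be the point of $z + V$ for which $\ip{v_j}{\hat{c}}$ is the average of $4\sigma_u + \ip{v_j}{\xi_t}$ over the tests of $v_j$ in this epoch, for each $j$.
The next center $c_{i+1}$ is the Euclidean projection of $\hat{c}$ onto $\cP$.
The procedure is aborted if it has not finished by round $T$.

Learner is deterministic, so the whole run is a function of $\sigma$.
In particular, the procedure does not depend on any point $p$.

\subsection{A Family of Distributions}

Fix $p \in \cP$.
If the $u$-th test occurs in round $t$ and uses the vector $v$, let $\mu_u \coloneqq \ip{v}{M_p(\xi_t)}/4$.
If the procedure is aborted before that test, let $\mu_u \coloneqq 0$.
Then $\mu_u$ is a function of $\sigma_1, \ldots, \sigma_{u-1}$, and $|\mu_u| \leq 1/2$.
Let $\mathsf{P}$ be the uniform distribution on $\{-1,1\}^S$, and define
\[
W_u \coloneqq \prod_{u' \leq u} (1 + \sigma_{u'} \mu_{u'}) , \qquad \mathsf{P}_p(\sigma) \coloneqq W_S \, \mathsf{P}(\sigma) .
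\]
Then $\mathsf{P}_p$ is a probability distribution under which $\sigma_u$ has conditional mean $\mu_u$.
Moreover, $\log W_u$ is exactly the gain of $M_p$ in the first $u$ tests.

Let $\mathcal{G}_p$ be the set of sign sequences with the following properties.
\begin{itemize}
\item[(a)] For each epoch $i$ and each basis vector, the average of $4(\sigma_u - \mu_u)$ over the corresponding $m_i$ indices is at most $\rho_i/(4d)$ in absolute value.
\item[(b)] $W_u \geq 1/4$ for all $u \leq S$.
\end{itemize}
The index sets in (a) are deterministic.
By the Azuma--Hoeffding inequality, each of the $rJ \leq T$ conditions in (a) fails with $\mathsf{P}_p$-probability at most
\[
2 \exp \left( - \frac{m_i \rho_i^2}{512 d^2} \right) \leq 2 T^{-8} .
\]
The process $1/W_u$ is a martingale under $\mathsf{P}_p$.
By Ville's inequality, (b) fails with probability at most $1/4$.
Therefore
\begin{equation} \label{eq_good}
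\mathsf{P}_p(\mathcal{G}_p) \geq 1/2 .
\end{equation}

\subsection{Behavior on the Good Set}

Fix $\sigma \in \mathcal{G}_p$.
We first show that every center computed by the procedure satisfies
\begin{equation} \label{eq_center}
\norm{c_i - p} \leq \rho_i .
\end{equation}
This is true for $i=0$.
If it is true for $i$, then $\norm{p - \xi_t} \leq 5\rho_i$ in each test of epoch $i$.
Since $\norm{B_p - \Id} \leq 1/(20d)$, such a test satisfies
\[
\left| 4\mu_u + \ip{v}{\xi_t} - \ip{v}{p} \right| = \left| \ip{v}{(B_p - \Id)(p - \xi_t)} \right| \leq \frac{\rho_i}{4d} .
\]
Together with (a), this shows that each coordinate of $\hat{c} - p \in V$ is at most $\rho_i/(2d)$ in absolute value.
Thus $\norm{\hat{c} - p} \leq \rho_{i+1}$.
Projection onto $\cP$ does not increase the distance to $p$, so \eqref{eq_center} holds for $i+1$.

Next, consider a correction in epoch $i$, and put $h \coloneqq \norm{c_i - \xi_t} > 4\rho_i$.
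By \eqref{eq_center}, $\norm{p - c_i} \leq h/4$ and $\norm{p - \xi_t} \leq 5h/4$.
Hence
\[
\ip{g_t}{M_p(\xi_t)} = \frac18 \ip{c_i - \xi_t}{B_p(p - \xi_t)} \geq \frac18 \left( \frac34 - \frac{1}{40} \cdot \frac54 \right) h^2 \geq \frac{h^2}{16} = 4 \norm{g_t}^2 .
\]
So $M_p$ gains at least $\log(1 + 4\norm{g_t}^2) \geq \norm{g_t}^2$ in this round.

At any time during the procedure, the total gain of $M_p$ is at most $R$ by \eqref{eq_budget}.
Its gain before the stage is at least $-1$, and its gain in the tests is at least $-\log 4$ by (b).
Consequently,
\begin{equation} \label{eq_corrections}
\sum_{\text{corrections}} \norm{g_t}^2 \leq R + 1 + \log 4 \leq \Lambda .
\end{equation}
Each correction has $\norm{g_t} > \rho_i/2 \geq \delta$, so there are at most $\Lambda/\delta^2 = T/\Lambda$ corrections.
The number of rounds played is therefore at most $S + T/\Lambda \leq dT/\Lambda < T/2$.
Since $t_0 \leq T/2$, the procedure is not aborted.
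It ends at a time $t_1 \leq t_0 + dT/\Lambda$, with $\norm{c_J - p} < 2\delta$.

Finally, let $U$ be affine with $U(p) \perp V$.
In a test of epoch $i$,
\[
\left| \ip{g_t}{U(\xi_t)} \right| = \left| \ip{g_t}{U(\xi_t) - U(p)} \right| \leq \tfrac54 \rho_i \norm{U} .
\]
In a correction, $|\ip{g_t}{U(\xi_t)}| \leq \norm{g_t} \norm{U}$.
Using $m_i \rho_i^2 \leq 2\Lambda$ and \eqref{eq_corrections}, we obtain
\[
\sum_{t=t_0+1}^{t_1} \ip{g_t}{U(\xi_t)}^2 \leq (4 r J \Lambda + \Lambda) \norm{U}^2 \leq 5 d \Lambda (\log T) \norm{U}^2 \leq \frac{\Lambda^2}{2d} \norm{U}^2 .
\]
Thus the second conclusion of the lemma holds for every $p \in \cP$ and every $\sigma \in \mathcal{G}_p$.

\subsection{Choosing the Point and the Signs}

Take a maximal subset of $\cP$ whose points are at mutual distance at least $4\delta$.
The balls of radius $4\delta$ around its points cover $\cP$, so it has at least $(\rho/(4\delta))^r$ elements.
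The sets $\mathcal{G}_p$ for these points are disjoint, because $c_J$ depends only on $\sigma$ and $\norm{c_J - p} < 2\delta$ on $\mathcal{G}_p$.
Hence some $p$ satisfies $\mathsf{P}(\mathcal{G}_p) \leq (4\delta/\rho)^r$.
By \eqref{eq_good}, there is a $\sigma \in \mathcal{G}_p$ with
\[
W_S \geq \frac{\mathsf{P}_p(\mathcal{G}_p)}{\mathsf{P}(\mathcal{G}_p)} \geq \frac12 \left( \frac{\rho}{4\delta} \right)^r \geq \left( \frac{\rho}{8\delta} \right)^r .
\]
For this $\sigma$, the map $M_p$ gains at least $r \log(\rho/(8\delta))$ in the tests and a nonnegative amount in the corrections.
This proves the first conclusion.

\section{Proofs of Lemmas \ref{lem_design} and \ref{lem_interpolation}} \label{app_design}

\subsection{Existence of Designs}

If $d=2$, the empty design has size $1$ and depth $1$, which proves both claims.
Let $d \geq 3$, and let $f_1, \ldots, f_n$ be an orthonormal basis of $E$.

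For the first design, take $m = 2n-1 = 2d-3$ and $\ell_k = k$.
Define
\begin{align*}
V_k & \coloneqq E \cap f_k^\perp , & w_k & \coloneqq f_k , & & k \in [n] , \\
V_{n+j-1} & \coloneqq \operatorname{span}\{ f_1 + f_j \} , & w_{n+j-1} & \coloneqq (f_1 - f_j)/\sqrt{2} , & & 2 \leq j \leq n .
\end{align*}
The size is $n + n(n-1) + (n-1) = d^2-d-1$.
Given $y$, write $y_{n+j-1} = \beta_j (f_1 + f_j)/\sqrt{2}$.
In the basis $(f_k)$, let the off-diagonal part of $D = D(y)$ be $\sum_{k \leq n} y_k f_k^\top$.
Let its diagonal be given by
\[
D(1,1) \coloneqq 0 , \qquad D(j,j) \coloneqq D(j,1) - D(1,j) - 2\beta_j \quad (j \geq 2) .
\]
The off-diagonal part ensures $\Pi_k D w_k = y_k$ for $k \leq n$.
The diagonal ensures $\ip{f_1+f_j}{D(f_1-f_j)}/2 = \beta_j$, which gives the remaining equations.
Also,
\[
\norm{D} \leq (\sqrt{n} + 4) \max_k \norm{y_k} \leq 3d \max_k \norm{y_k} .
\]

For the second design, take $m = \lfloor n/2 \rfloor$.
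For all $k \in [m]$, let $\ell_k = 1$, $w_k = f_k$, and $V_k = \operatorname{span}\{ f_{m+1}, \ldots, f_n \}$.
The map $D(y) \coloneqq \sum_k y_k f_k^\top$ has the required properties.
The size is $n + \lfloor n^2/4 \rfloor \geq d^2/4$.

\subsection{Interpolation}

For $k=1$, take $B_p = \Id$.
For $k > 1$ and $j < k$, define $\eta_j$ by
\[
\varepsilon^{-\ell_j} (p_j - p) =
\begin{cases}
w_j - w_k + \eta_j & \text{if } k \leq m \text{ and } \ell_k = \ell_j , \\
w_j + \eta_j & \text{otherwise} .
\end{cases}
\]
We have $\norm{p_j - z_j} \leq \rho$ and $\norm{p - z_k} \leq \rho$, where $\rho \leq \varepsilon^{\ell_j+1}$.
In the second case, also $\norm{z_k} \leq \varepsilon^{\ell_j+1}$.
Hence $\norm{\eta_j} \leq 3\varepsilon$.

We look for $B_p = \Id + D(y)$ with $y_i = 0$ for all $i \geq k$.
By Definition~\ref{def_design}, $\Pi_j B_p w_j = y_j$.
In the first case above, we also have $\Pi_j B_p w_k = \Pi_k B_p w_k = y_k = 0$.
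So the conditions $M_p(p_j) \perp V_j$ are equivalent to
\[
y_j = - \Pi_j \big( \Id + D(y) \big) \eta_j , \quad \forall j < k .
\]
In the norm $\max_j \norm{y_j}$, the right-hand side is a contraction with constant $9d\varepsilon \leq 1/2$, and its value at $y=0$ has norm at most $3\varepsilon$.
It therefore has a fixed point of norm at most $6\varepsilon$.
This gives $\norm{B_p - \Id} \leq 18d\varepsilon$.

In all cases, $\norm{p} \leq 2\varepsilon$ and $\norm{B_p} \leq 2$.
We conclude that
\[
\norm{M_p - M_\circ} = \norm{B_p p} + \norm{B_p - \Id} \leq 4\varepsilon + 18d\varepsilon \leq 20 d \varepsilon .
\]

\end{document}
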